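\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\arccosh}{arccosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Positive quadrature and critical grid sizes for the approximate NPMLE with compactly supported priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nonparametric maximum likelihood estimator (NPMLE) for a univariate Gaussian location mixture is usually computed on $K+1$ equally spaced points spanning the $N$ observations. Dicker and Zhao proved that $K=\lfloor N^{1/2}\rfloor$ retains a nearly parametric Hellinger rate for each fixed, compactly supported prior $F_0$. We study how far $K$ can be reduced for each such $F_0$. First, we show that one eigenvalue, computed from the moments of a measure, determines within a factor of six the largest spacing at which all translates of a lattice carry a positive quadrature rule of a given order. Second, we use this eigenvalue to bound the critical grid size from above and below. The bounds agree up to a factor $N^{o(1)}$ for every compactly supported $F_0$, and up to a constant for several standard families. For a doubling density on an interval, such as a uniform or beta density, the critical size has order $(\log N)^{5/2}/(\log\log N)^2$. Adding a point mass to a density that is bounded above and below on an interval leaves this order unchanged if the atom is interior. The order becomes $(\log N)^{7/2}/(\log\log N)^3$ if the atom is at an endpoint, and the critical size is $N^{\{c+o(1)\}/\log\log N}$, with an explicit $c$, if the atom is outside. No compactly supported prior permits $K=o\{(\log N)^{3/2}/\log\log N\}$, and the exponent $3/2$ cannot be raised.
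\end{abstract}

\section{Introduction}
\label{s:intro}

An empirical Bayes analysis of many parallel measurements begins by estimating the distribution of the underlying effects. In the Gaussian version of the problem one observes $X_j=\mu_j+Z_j$ $(1\le j\le N)$, where $\mu_j\sim F_0$, $Z_j\sim N(0,1)$, and all of these variables are independent. Write $\phi$ and $\Phi$ for the standard normal density and distribution, and let
\[
p_F(x)=\int\phi(x-\mu)\,dF(\mu).
\]
The Kiefer--Wolfowitz NPMLE \cite{KW} maximizes $\sum_j\log p_F(X_j)$ over all probability distributions $F$. Koenker and Mizera \cite{KM} made this estimator practical by confining $F$ to $K+1$ equally spaced points between the smallest and the largest observation. What remains is a finite convex program, in which $K$ is the only quantity left to the user.

The guarantees for this program that we know of take $K$ to be polynomial in $N$. Jiang and Zhang \cite{JZ} used a grid with about $N^{1/2}\log N$ points. Dicker and Zhao \cite{DZ} showed that, for any fixed $F_0$ with compact support, $K=\lfloor N^{1/2}\rfloor$ gives Hellinger error $O_P(N^{-1/2}\log N)$. This is the bound that Ghosal and van der Vaart \cite{GV} had obtained for the exact NPMLE. Soloff, Guntuboyina and Sen \cite{SGS} bound the likelihood lost to discretization in terms of the mesh, also in several dimensions, and certified algorithms for approximating the exact NPMLE appear in \cite{PS,GM}. On the other hand, the exact NPMLE has only $O_P(\log N)$ atoms \cite{PW}, and $O(\log N/\log\log N)$ freely placed atoms approximate $p_{F_0}$ to any polynomial accuracy \cite{MWY}. Grid points are not freely placed, so these facts do not say how large a grid a given $F_0$ requires.

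We address this question in two steps. The first is deterministic. For a measure $F$ and an integer $m$ we define a number $R_m(F)$, the square root of the top eigenvalue of an $(m+1)\times(m+1)$ moment problem. We prove that the first $2m-1$ moments of $F$ can be matched by a positive measure on every translate of a lattice, without increasing the next moment, if the spacing is at most $2/R_m(F)$, and only if it is at most $12/R_m(F)$.

The second step is statistical. Applied to a slight perturbation of $F_0$, the same number gives upper and lower bounds on the grid size needed for the conclusion of Dicker and Zhao. For every compactly supported $F_0$ these bounds agree up to a factor $N^{o(1)}$. For many familiar priors they agree up to a constant, and the answer is polylogarithmic. A uniform prior, for example, needs $K$ of order $(\log N)^{5/2}/(\log\log N)^2$. A large multiple of this number is enough. With a small multiple, every distribution on the grid misses the nearly parametric rate by a power of $N$, with probability at least $1/2$.

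Section~\ref{s:quad} defines the estimator and gives the result on quadrature. The general bounds on the grid size are in Section~\ref{s:theory}, and Section~\ref{s:examples} evaluates them for specific priors. Section~\ref{s:disc} lists some limitations. All proofs are collected in the Supplementary Material.

\section{Approximate NPMLE via positive quadrature}
\label{s:quad}

Let $X^{(1)}=\min_jX_j$ and $X^{(N)}=\max_jX_j$. The Koenker--Mizera grid is
\[
S_K=\left\{X^{(1)}+\frac kK\,(X^{(N)}-X^{(1)}):\ k=0,\ldots,K\right\}.
\]
With $\hat\F_K$ the set of probability distributions on $S_K$, the approximate NPMLE is any
\begin{equation}\label{e:npmlek}
\hat F_K\in\argmax_{F\in\hat\F_K}\ \sum_{j=1}^N\log p_F(X_j).
\end{equation}

The analysis in \cite{DZ} compares $\hat F_K$ with the distribution obtained by rounding $F_0$ to the grid. A much closer comparison is available if some distribution on the grid shares many moments with $F_0$. The difficulty is that the weights must be nonnegative.

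Let $m\ge1$, and let $F$ be a finite positive measure on $\R$ with $2m$ finite moments and at least $m+1$ support points. We say that a closed set $S$ \emph{carries $F$ to order $m$} if there is a positive measure $G$ on $S$ such that
\begin{equation}\label{e:carry}
\int x^k\,dG=\int x^k\,dF\quad(0\le k<2m),\qquad \int x^{2m}\,dG\le\int x^{2m}\,dF.
\end{equation}
These are the relations satisfied by the $m$-point Gauss rule. For a real polynomial $q$, let $\LL q=(q')^2-qq''$ be Laguerre's expression, and define $R_m(F)>0$ by
\begin{equation}\label{e:R}
R_m(F)^2=\max_{q\ne0,\ \deg q\le m}\ \frac{\int\LL q\,dF}{\int q^2\,dF}.
\end{equation}
Both integrals are quadratic forms in the coefficients of $q$. If $s_k=\int x^k\,dF$, then $R_m(F)^2$ is the largest root $\lambda$ of $\det(A-\lambda B)=0$, where
\[
A_{jk}=\tfrac12\{j+k-(j-k)^2\}\,s_{j+k-2},\qquad B_{jk}=s_{j+k}\qquad(0\le j,k\le m),
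\]
and $A_{jk}=0$ for $j+k<2$.

\begin{thm}\label{t:quad}
Let $F$ and $m$ be as above, and let $R=R_m(F)$.
\begin{itemize}
\item[(a)] If a closed set $S$ meets every closed interval of length $2/R$, then $S$ carries $F$ to order $m$.
\item[(b)] For any $\Delta>0$, the proportion of offsets $u\in[0,\Delta)$ for which $u+\Delta\Z$ carries $F$ to order $m$ is at most $12/(\Delta R)$.
\end{itemize}
In particular, all translates of $\Delta\Z$ carry $F$ to order $m$ if $\Delta\le2/R$, and only if $\Delta\le12/R$.
\end{thm}

The proof is in Section~S1. For Lebesgue measure on an interval, it is classical that a positive rule of degree $d$ on equally spaced nodes requires and can be built from order $d^2$ nodes; see Wilson \cite{Wilson}, and Huybrechs \cite{Huy} for other weights. The duality between moment problems on discrete sets and polynomials that vanish at pairs of adjacent nodes is also classical \cite{KS,IKLS}, and part (a) starts from it. We have not found in the literature a two-sided criterion such as Theorem~\ref{t:quad}, with absolute constants and no regularity condition on $F$. The main point in part (b) is that a maximizer in \eqref{e:R} necessarily has real zeros, separated by at least $2\sqrt2/R$.

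\section{Theory for the grid size}
\label{s:theory}

From now on $F_0$ is fixed and compactly supported, $K=K_N$ is a nonrandom sequence of positive integers, and limits are taken as $N\to\infty$. Write $p_0=p_{F_0}$ and $\hat p_K=p_{\hat F_K}$, and let $h(p,q)=\|p^{1/2}-q^{1/2}\|_2$ be the Hellinger distance. We call $K$ \emph{sufficient} for $F_0$ if
\begin{equation}\label{e:hbd}
h(\hat p_K,p_0)=O_P\left(\frac{\log N}{N^{1/2}}\right).
\end{equation}
In this language, the theorem of \cite{DZ} says that $\lfloor N^{1/2}\rfloor$ is always sufficient. We call $K$ \emph{too coarse} for $F_0$ if, for some $\eta>0$ and all large $N$,
\[
P\Big\{\inf_{F\in\hat\F_K}h(p_F,p_0)\ge N^{-1/2+\eta}\Big\}\ge\frac12 .
\]
A grid that is too coarse rules out \eqref{e:hbd} for every method of choosing the weights.

For $0<\alpha<1$, define
\begin{equation}\label{e:Kstar}
m_N=\left\lceil\frac{\log N}{\log\log N}\right\rceil,\qquad
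K_N^*(\alpha)=(\log N)^{1/2}\,R_{m_N}(F_0+N^{-\alpha}\Phi).
\end{equation}
The factor $(\log N)^{1/2}$ is the order of the range of the data. The small Gaussian component removes the influence of features of $F_0$ that do not affect $p_0$ at accuracy $N^{-\alpha}$. The next theorem shows that $K_N^*(\alpha)$ is the grid size that corresponds to this accuracy.

\begin{thm}\label{t:main}
Let $F_0$ be compactly supported, and fix $0<\alpha<1$ and $\eta>0$.
\begin{itemize}
\item[(a)] Suppose that $K\ge2K_N^*(\alpha)$ for all large $N$. If $\alpha>1/2$, then $K$ is sufficient. If $\alpha\le1/2$, then $P\{h(\hat p_K,p_0)\le N^{-\alpha+\eta}\}\to1$.
\item[(b)] For every sequence $K$,
\[
P\Big\{\inf_{F\in\hat\F_K}h(p_F,p_0)\le N^{-\alpha-\eta}\Big\}\le\frac{6K}{K_N^*(\alpha)}+o(1).
\]
\item[(c)] There is a constant $c>0$, depending on $F_0$ and $\alpha$, such that for large $N$,
\[
c\,\frac{(\log N)^{3/2}}{\log\log N}\le K_N^*(\alpha)\le N^{\alpha/2+o(1)}.
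\]
Moreover, $K_N^*(\alpha')\le N^{(\alpha'-\alpha)/2}K_N^*(\alpha)$ whenever $\alpha<\alpha'<1$.
\end{itemize}
\end{thm}

Section~S2 contains the proof. Taking $\alpha$ on either side of $1/2$ gives the following consequence, whose second half uses the last inequality in part (c).

\begin{cor}\label{c:main}
Let $F_0$ be compactly supported. If $K\ge2K_N^*(\alpha)$ for some $\alpha\in(1/2,1)$, then $K$ is sufficient. If $K\le K_N^*(\alpha)/13$ for some $\alpha\in(0,1/2)$, then $K$ is too coarse. In particular, for every $\eta>0$, any $K\ge N^{\eta}K_N^*(1/2)$ is sufficient and any $K\le N^{-\eta}K_N^*(1/2)$ is too coarse.
\end{cor}

Thus the threshold is always located up to a factor $N^{o(1)}$. It is located up to a constant whenever $K_N^*(\alpha)$ has the same order for two values of $\alpha$ on opposite sides of $1/2$.

The logarithm in \eqref{e:hbd} is no longer the best known for the exact NPMLE; see \cite{CW,WL} and the references there. This has no bearing on the lower bounds, because a grid that is too coarse loses a power of $N$. In the other direction, the proof of part (a) shows that for $\alpha>1/2$ the log-likelihood of $\hat F_K$ is at least that of $F_0$ minus $o_P(1)$. Any sharper rate in probability that holds for all such near-maximizers therefore holds for $\hat F_K$.

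\section{Critical grid sizes for specific priors}
\label{s:examples}

\subsection{Setting}

We say that the critical grid size for $F_0$ \emph{has order} $k_N$ if there are constants $0<c<C$, depending on $F_0$, such that every $K\ge Ck_N$ is sufficient and every $K\le ck_N$ is too coarse. We say that it \emph{is} $k_N^{1+o(1)}$ if, for each $\eta>0$, every $K\ge k_N^{1+\eta}$ is sufficient and every $K\le k_N^{1-\eta}$ is too coarse.

A distribution $F_0$ with a density on $[a,b]$ is \emph{doubling} if $F_0(2J)\le CF_0(J)$ for all intervals $J\subseteq[a,b]$, where $2J$ has the same center as $J$ and twice the length. Beta densities are doubling, and so are densities bounded away from $0$ and $\infty$ on $[a,b]$.

\subsection{Densities and spike-and-slab priors}

\begin{thm}\label{t:ex}
(a) If $F_0$ has a doubling density on a compact interval, then the critical grid size has order
\[
\frac{(\log N)^{5/2}}{(\log\log N)^2}.
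\]
(b) Let $F_0=w\delta_{x_0}+(1-w)G$, where $0<w<1$, $\delta_{x_0}$ is a point mass, and $G$ is a distribution on $[a,b]$ with density bounded away from $0$ and $\infty$ there.
\begin{itemize}
\item[(i)] If $a<x_0<b$, the critical grid size has order $(\log N)^{5/2}/(\log\log N)^2$.
\item[(ii)] If $x_0\in\{a,b\}$, it has order $(\log N)^{7/2}/(\log\log N)^3$.
\item[(iii)] If $x_0\notin[a,b]$, it is
\[
\exp\left[\{1+o(1)\}\,\frac g2\cdot\frac{\log N}{\log\log N}\right],\qquad g=\arccosh\frac{|2x_0-a-b|}{b-a}.
\]
\end{itemize}
\end{thm}

Theorem~\ref{t:ex} is proved in Section~S3. For these priors the Gaussian component in \eqref{e:Kstar} acts only by capping the degree, and the critical spacing is $1/R_k(F_0)$ with $k\approx m_N/2$. We show that this spacing is of order $k^{-2}$ in cases (a) and (i), of order $k^{-3}$ in case (ii), and equal to $e^{-\{g+o(1)\}k}$ in case (iii). The lower bounds come from the edge of the support in the first two cases and from the atom in the last two. In particular, a null atom separated from the non-null effects makes every polylogarithmic grid too coarse, whereas the same atom placed among those effects changes at most the constant.

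\subsection{The range of possible grid sizes}

\begin{thm}\label{t:range}
(a) For every compactly supported $F_0$ there is $c>0$ such that every $K\le c(\log N)^{3/2}/\log\log N$ is too coarse.

(b) There are a compactly supported $F_0$ with an infinitely differentiable density and a constant $C$ such that every $K\ge C(\log N)^{3/2}\log\log N$ is sufficient.

(c) For each $0<\gamma\le1/4$ there is a discrete distribution on $[0,1]$ whose critical grid size is $N^{\gamma+o(1)}$.
\end{thm}

This is also proved in Section~S3. By Theorem~\ref{t:main}(a) and (c), exponents above $1/4$ do not occur. Part (a) shows that the grid must always be larger in order than the $O_P(\log N)$ atoms of the exact NPMLE. Part (b) shows that this universal bound is sharp up to a factor $(\log\log N)^2$.

\section{Discussion}
\label{s:disc}

The grid size needed by the Koenker--Mizera estimator depends strongly on the prior. Among compactly supported priors it ranges from $(\log N)^{3/2+o(1)}$ to a power of $N$, and throughout this range it is governed by the eigenvalue \eqref{e:R}.

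Three limitations should be noted. The statistical results are asymptotic for a fixed $F_0$, and the terms written $N^{o(1)}$ converge slowly, so we make no claim about the best $K$ at a given sample size. Next, the gap between the two values of $\alpha$ in Corollary~\ref{c:main} means that for priors such as those in Theorem~\ref{t:range}(c) we identify only the exponent. Finally, the proof of Theorem~\ref{t:quad} factors polynomials in one variable. It would be useful to have an analogue for the multivariate grids of \cite{FD,SGS}, where the number of grid points is a more serious computational constraint.

\section*{\Large Supplementary material}

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proof of Theorem~\ref{t:quad}}

Polynomials have real coefficients unless stated otherwise. A nonzero polynomial is \emph{real-rooted} if it has no nonreal zeros. Since $\LL q=-q^2(\log|q|)''$, we have
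\begin{equation}\label{e:prod}
\LL(qr)=q^2\LL r+r^2\LL q .
\end{equation}
If $q$ is real-rooted, with zeros $x_1,\ldots,x_k$ listed with multiplicity, it follows that
\begin{equation}\label{e:lag}
\LL q=\sum_{i=1}^kq_i^2\ge0,\qquad q_i(x)=\frac{q(x)}{x-x_i}.
\end{equation}
We begin with two lemmas on the maximizers in \eqref{e:R}. Throughout this section, $R=R_m(F)$.

\begin{lemma}\label{l:sep}
Every maximizer $q$ in \eqref{e:R} is nonconstant and real-rooted. Its zeros are simple, and any two of them are at least $2\sqrt2/R$ apart.
\end{lemma}

\begin{proof}
The polynomial $x$ has a positive quotient in \eqref{e:R} and constants have quotient zero, so $q$ is nonconstant. The quadratic form
\[
J(f)=\int(R^2f^2-\LL f)\,dF
\]
is nonnegative on polynomials of degree at most $m$, and $J(q)=0$.

Consider any real quadratic factor of $q$. Write $q=(y^2-s)r$, where $y=x-c$, the numbers $c,s$ are real, and $r$ is a polynomial. Put
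\[
v=\int r^2\,dF>0,\qquad \Lambda(f)=\int f\cdot(R^2r^2-\LL r)\,dF.
\]
Since $\LL y=1$ and $\LL(y^2-t)=2y^2+2t$, identity \eqref{e:prod} gives
\begin{align*}
J(r)&=\Lambda(1),\\
J(yr)&=\Lambda(y^2)-v,\\
J\{(y^2-t)r\}&=\Lambda\{(y^2-t)^2\}-2\int y^2r^2\,dF-2tv .
\end{align*}
The first two lines show that $\Lambda(1)\ge0$ and $\Lambda(y^2)\ge v$. The third is minimized at $t=s$, so its derivative in $t$ vanishes there. Hence
\begin{equation}\label{e:foc}
s\Lambda(1)=\Lambda(y^2)+v\ge2v>0 .
\end{equation}
It follows that $s>0$. A pair of conjugate nonreal zeros would give a factor with $s<0$, and a repeated real zero would give one with $s=0$. All zeros of $q$ are therefore real and simple.

Now let $c\pm s^{1/2}$ be any two zeros. The corresponding $r$ is real-rooted, so $\LL r\ge0$ and $\Lambda(1)\le R^2v$. By \eqref{e:foc}, $s\ge2/R^2$.
\end{proof}

Fix a maximizer $q$ with $\int q^2\,dF=1$, let $x_1,\ldots,x_k$ be its zeros, and put
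\[
\pi_i=R^{-2}\int q_i^2\,dF .
\]
By \eqref{e:lag}, $\sum_i\pi_i=1$. For a nonempty closed set $S$ define
\begin{equation}\label{e:QS}
I_S=\{i:\dist(x_i,S)\ge4/R\},\qquad \pi(I_S)=\sum_{i\in I_S}\pi_i,\qquad Q_S=\frac{q^2}3-\frac1{R^2}\sum_{i\in I_S}q_i^2 .
\end{equation}

\begin{lemma}\label{l:witness}
The polynomial $Q_S$ is nonnegative on $S$, and $\int Q_S\,dF=1/3-\pi(I_S)$.
\end{lemma}

\begin{proof}
The integral is immediate from the definitions. If $x\in S$, then the zeros indexed by $I_S$ are at distance at least $4/R$ from $x$. Summing on each side of $x$ and using Lemma~\ref{l:sep},
\[
\frac1{R^2}\sum_{i\in I_S}\frac1{(x-x_i)^2}\le2\sum_{j=0}^\infty\frac1{(4+2\sqrt2\,j)^2}\le2\left(\frac1{16}+\frac1{8\sqrt2}\right)<\frac13 .
\]
Multiplying by $q(x)^2$ gives $Q_S(x)\ge0$.
\end{proof}

\emph{Proof of part (a).} We first show that $\int Q\,dF\ge0$ for every nonzero polynomial $Q$ of degree at most $2m$ that is nonnegative on $S$. The set $\{Q<0\}$ is a finite union of disjoint open intervals that miss $S$. They can be written as $(c_i-\rho_i,c_i+\rho_i)$, $1\le i\le l$, with $\rho_i\le1/R$. Let
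\[
\Pi(x)=\prod_{i=1}^l\{(x-c_i)^2-\rho_i^2\}.
\]
Each endpoint is a zero of $Q$. An endpoint shared by two intervals is a local maximum of $Q$, and hence a multiple zero. Thus $\Pi$ divides $Q$. The polynomial $W=Q/\Pi$ is nonnegative on $\R$, because $Q$ and $\Pi$ are negative on the same set.

Next, $W$ is a sum of at most two squares of real-rooted polynomials of degree at most $m-l$. This is the usual Hermite--Biehler argument. If $W$ has only real zeros, it is a single square. Otherwise write $W=|E|^2$ on $\R$, where the complex polynomial $E=r_1+\mathrm{i}r_2$ has all its zeros in the closed lower half-plane and at least one off the axis. Then $|E(z)|>|E(\bar z)|$ for $\operatorname{Im}z>0$, so the real polynomials $r_1$ and $r_2$ have no nonreal zeros, and $W=r_1^2+r_2^2$.

It therefore suffices to treat $Q=r^2\Pi$ with $r$ real-rooted. The polynomial $f=r\prod_i(x-c_i)$ is real-rooted and has degree at most $m$. For $x\notin\{c_1,\ldots,c_l\}$ put $t_i=\rho_i^2/(x-c_i)^2$. We claim that $\prod_i(1-t_i)\ge1-\sum_it_i$. This is standard when all $t_i\le1$. Since the intervals are disjoint, the only other possibility is that exactly one of them, say $t_1$, exceeds $1$, and then the product is at least $1-t_1$. Using \eqref{e:lag},
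\[
r^2\Pi=f^2\prod_i(1-t_i)\ge f^2-\frac1{R^2}\sum_i\frac{f^2}{(x-c_i)^2}\ge f^2-\frac{\LL f}{R^2}.
\]
By continuity this holds for all $x$. The right side has a nonnegative integral by \eqref{e:R}, so $\int Q\,dF\ge0$.

By the separating hyperplane theorem, the moment vector $(s_0,\ldots,s_{2m})$ of $F$ lies in the closed convex cone generated by $\{(1,x,\ldots,x^{2m}):x\in S\}$. Choose finitely supported positive measures on $S$ whose moments converge to this vector. Their $2m$-th moments are bounded, so a subsequence converges weakly to a measure $G$ on $S$. Uniform integrability gives the equalities in \eqref{e:carry}, and Fatou's lemma gives the inequality. \hfill$\Box$

\medskip
\emph{Proof of part (b).} Suppose that $S$ carries $F$ to order $m$ through a measure $G$. The coefficient of $x^{2m}$ in $Q_S$ is nonnegative, so $\int Q_S\,dF\ge\int Q_S\,dG\ge0$. By Lemma~\ref{l:witness}, $1-\pi(I_S)\ge2/3$.

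Now take $S=u+\Delta\Z$ with $u$ uniform on $[0,\Delta)$. Each $i$ lies outside $I_S$ with probability at most $8/(\Delta R)$, so $E\{1-\pi(I_S)\}\le8/(\Delta R)$. Markov's inequality bounds the probability that $1-\pi(I_S)\ge2/3$ by $12/(\Delta R)$. \hfill$\Box$

\section{Proof of Theorem~\ref{t:main}}

Choose $M\ge1$ such that $F_0$ is supported in $[-M,M]$, and abbreviate
\[
m=m_N,\qquad \eps=N^{-\alpha},\qquad F_N=F_0+\eps\Phi,\qquad R=R_m(F_N),\qquad L=(\log N)^{1/2}.
\]
Thus $K_N^*(\alpha)=LR$. Statements are for sufficiently large $N$. Constants and factors $N^{o(1)}$ are nonrandom and may depend on $F_0$ and on fixed exponents, but not on $K$ or on the polynomials under discussion. We use repeatedly that $C^m=N^{o(1)}$ for any constant $C$, and that $k!$ and $k^k$ are both $N^{\theta+o(1)}$ when $k/m\to\theta>0$.

Let $H_k(x)=E(x+\mathrm{i}Z)^k$, with $Z\sim N(0,1)$, be the Hermite polynomials, and let $\|\cdot\|_\Phi$ be the norm of $L^2(\Phi)$. For $\deg q\le k$, the Hermite expansion gives $\|q'\|_\Phi\le k^{1/2}\|q\|_\Phi$. This and Gaussian hypercontractivity \cite[Chapter~5]{Janson} give, respectively,
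\begin{equation}\label{e:gauss}
\int\LL q\,d\Phi\le2k\|q\|_\Phi^2,\qquad \|q^2\|_\Phi\le3^k\|q\|_\Phi^2 .
\end{equation}
Since $X^{(N)}/L\to\sqrt2$ and $X^{(1)}/L\to-\sqrt2$ in probability, the event
\[
\mathcal E=\left\{[-m^{1/2},m^{1/2}]\subseteq[X^{(1)},X^{(N)}]\subseteq[-2L,2L],\ \ X^{(N)}-X^{(1)}\ge2.8L\right\}
\]
has probability tending to one. We need three lemmas.

\begin{lemma}\label{l:poly}
Uniformly over polynomials $Q$ of degree at most $2m$, integers $k\ge0$ and $|\mu|\le2L$,
\[
|Q^{(k)}(\mu)|\le N^{o(1)}(k!)^{1/2}\|Q\|_\Phi .
\]
\end{lemma}

\begin{proof}
Let $e_j=H_j/(j!)^{1/2}$ be the orthonormal Hermite polynomials. For $k\le j$ we have $e_j^{(k)}/(k!)^{1/2}=\binom jk^{1/2}e_{j-k}$. After expanding $Q$ in this basis, it is enough to show that $|e_j(\mu)|\le N^{o(1)}$ for $j\le2m$. Now $|H_j(\mu)|\le2^j(|\mu|^j+E|Z|^j)$ and $E|Z|^j\le(2^jj!)^{1/2}$. Also, for $1\le j\le2m$,
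\[
\frac{|\mu|^j}{(j!)^{1/2}}\le\left(\frac{4e\log N}j\right)^{j/2}\le\left(\frac{2e\log N}m\right)^m=N^{o(1)}. \qedhere
\]
\end{proof}

The next lemma is a standard likelihood ratio bound, in the style of \cite{WS,GV}.

\begin{lemma}\label{l:lik}
There is a constant $C$ with the following property. If $t=t_N\ge CN^{-1/2}\log N$, then with probability tending to one, every distribution $F$ on $[-2L,2L]$ satisfying
\[
\sum_{j=1}^N\log\frac{p_F(X_j)}{p_0(X_j)}\ge-\frac{Nt^2}2
\]
has $h(p_F,p_0)<t$.
\end{lemma}

\begin{proof}
Theorem 3.1 of \cite{GV} implies that the mixtures $p_F$ with $F$ supported in $[-a,a]$, where $a=O[\{\log(1/\xi)\}^{1/2}]$, are covered by $\exp[O\{\log^2(1/\xi)\}]$ brackets of $L^1$-size $\xi$. Take $a=2L$ and $\xi=N^{-2}$. If $u$ is the upper function of a bracket that contains some $p_F$ with $h(p_F,p_0)\ge t$, then
\[
\int(up_0)^{1/2}\le\int(p_Fp_0)^{1/2}+\left\{\int(u-p_F)\right\}^{1/2}\le1-\frac{t^2}2+\frac1N .
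\]
Markov's inequality, applied to the square root of the product, gives
\[
P\Big\{\prod_j u(X_j)/p_0(X_j)\ge e^{-Nt^2/2}\Big\}\le e^{1-Nt^2/4}.
\]
A union bound over the $\exp\{O(\log^2N)\}$ brackets completes the proof.
\end{proof}

The third lemma says that the extreme observations randomize the position of the grid.

\begin{lemma}\label{l:offset}
If $\rho=\rho_N>0$ satisfies $\rho L\to0$, then
\[
\sup_{x\in\R}P\{\dist(x,S_K)<\rho\}\le\frac{\rho K}{1.4L}+o(1).
\]
\end{lemma}

\begin{proof}
Choose $\tau=\tau_N$ with $\tau L\to0$ and $\rho/\tau\to0$. Let $P_0$ be the distribution function of $X_1$, and let $\bar P_0=1-P_0$. The pair $(X^{(1)},X^{(N)})$ has density
\[
f(a,b)=N(N-1)p_0(a)p_0(b)\{1-P_0(a)-\bar P_0(b)\}^{N-2},\qquad a<b.
\]
The logarithmic derivatives of $p_0$, $P_0$ and $\bar P_0$ at $x$ are at most $|x|+M+1$ in absolute value, because this is true for each Gaussian component. On $\mathcal E$, subtracting $t\in[0,\tau]$ from both extremes therefore changes each of
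\[
p_0(X^{(1)}),\quad p_0(X^{(N)}),\quad P_0(X^{(1)}),\quad \bar P_0(X^{(N)})
\]
by a factor $1+o(1)$, uniformly in $t$. The last two quantities are $O_P(1/N)$. Hence $f(X^{(1)}-t,X^{(N)}-t)/f(X^{(1)},X^{(N)})\to1$ in probability, uniformly in $t$. The total variation distance between the laws of $(X^{(1)},X^{(N)})$ and $(X^{(1)}+t,X^{(N)}+t)$ is the expected positive part of one minus this ratio, so it tends to zero uniformly in $t$.

Shifting both extremes by $t$ shifts the grid by $t$. Thus, uniformly in $x$,
\[
P\{\dist(x,S_K)<\rho\}\le E\left[\frac1\tau\int_0^\tau\mathbf 1\{\dist(x,S_K+t)<\rho\}\,dt\right]+o(1).
\]
If the grid has spacing $\Delta$, the integral is at most $2\rho(\tau/\Delta+1)$. On $\mathcal E$ we have $\Delta\ge2.8L/K$, and the bound follows.
\end{proof}

We now prove the three parts of the theorem, starting with (c).

\medskip
\emph{Proof of part (c).} Let $T_k$ be the Chebyshev polynomial. The identities
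\[
(1-x^2)T_k''=xT_k'-k^2T_k,\qquad (1-x^2)(T_k')^2+k^2T_k^2=k^2
\]
give $(1-x^2)\LL T_k=k^2-xT_kT_k'$. For $k\ge2$ and $|x|\le1/2$ we have $|xT_kT_k'|\le k/\sqrt3$, so $\LL T_k\ge k^2/2$.

Take $k=\lfloor\alpha m/2\rfloor$ and $q(x)=T_k\{x/(2M)\}$. This polynomial is real-rooted, so $\int\LL q\,dF_N\ge k^2/(8M^2)$. Also $\int q^2\,dF_0\le1$, and
\[
\eps\|q\|_\Phi^2\le\eps E(1+|Z|)^{2k}\le\eps(Ck)^k\to0 .
\]
Therefore
\begin{equation}\label{e:Rlow}
R\ge\frac k{4M}\ge cm,
\end{equation}
which is the lower bound.

If $\deg q\le m$ and $\int q^2\,dF_N=1$, then $\|q\|_\Phi\le\eps^{-1/2}$. Lemma~\ref{l:poly} gives $|\LL q|\le N^{\alpha+o(1)}$ on $[-M,M]$, and \eqref{e:gauss} gives $\eps\int\LL q\,d\Phi\le2m$. Hence $R^2\le N^{\alpha+o(1)}$, which is the upper bound.

Finally, let $q$ be a maximizer in \eqref{e:R} for $F_0+N^{-\alpha'}\Phi$. It is real-rooted by Lemma~\ref{l:sep}. Replacing $\alpha'$ by $\alpha<\alpha'$ does not decrease the numerator of its quotient, and multiplies the denominator by at most $N^{\alpha'-\alpha}$. This proves the last inequality. \hfill$\Box$

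\medskip
\emph{Proof of part (a).} On $\mathcal E$ the spacing of $S_K$ is at most $4L/K\le2/R$. By Theorem~\ref{t:quad}(a), the infinite lattice that extends $S_K$ carries $F_N$ to order $m$, through a measure $G$. Let $G_1$ be the restriction of $G$ to $[-m^{1/2},m^{1/2}]$. Then $G_1$ is supported on $S_K$. Put
\[
\eps_1=m^{-m}\int x^{2m}\,dF_N\le(M^2/m)^m+2^m\eps\le N^{-\alpha+o(1)},\qquad \eps_2=2^m\eps+2\eps_1 .
\]
For $0\le k<2m$, relation \eqref{e:carry} gives
\[
\left|\int x^k\,d(G_1-F_0)\right|\le\eps E|Z|^k+\int_{|x|>m^{1/2}}|x|^k\,dG\le(2^m\eps+\eps_1)\,m^{k/2}.
\]
For $k\ge2m$, both $\int|x|^k\,dG_1$ and $\int|x|^k\,dF_0$ are at most $\eps_1m^{k/2}$. The case $k=0$ shows that $|G_1(\R)-1|\le\eps_2$. Thus $F=G_1/G_1(\R)$ belongs to $\hat\F_K$, and its moment errors $d_k=\int x^k\,d(F-F_0)$ satisfy
\begin{equation}\label{e:dk}
|d_k|\le2\eps_2\,m^{k/2}\qquad(k\ge1).
\end{equation}

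The distribution $F$ depends on the data, so we bound its likelihood using only \eqref{e:dk}. As in \cite{WY}, the generating function of the Hermite polynomials gives
\[
r(x):=\frac{p_F(x)}{p_0(x)}-1=\sum_{k\ge1}\frac{d_k}{k!}\psi_k(x),\qquad \psi_k=\frac{H_k\phi}{p_0}.
\]
We have $E\psi_k(X_1)=0$. Since $\phi(x)/p_0(x)\le e^{M|x|+M^2/2}$, the Cauchy--Schwarz inequality and \eqref{e:gauss} give $E\psi_k(X_1)^2\le C3^kk!$. Consequently,
\[
2\eps_2\sum_{k\ge1}\frac{m^{k/2}}{k!}\{E\psi_k(X_1)^2\}^{1/2}\le C\eps_2\sum_{k\ge1}\frac{(3m)^{k/2}}{(k!)^{1/2}}\le C\eps_2e^{3m}=:\eps_3=N^{-\alpha+o(1)}.
\]
By \eqref{e:dk},
\begin{align*}
\Big|\sum_jr(X_j)\Big|&\le2\eps_2\sum_{k\ge1}\frac{m^{k/2}}{k!}\Big|\sum_j\psi_k(X_j)\Big|,\\
\sum_jr(X_j)^2&\le\sum_j\Big\{2\eps_2\sum_{k\ge1}\frac{m^{k/2}}{k!}|\psi_k(X_j)|\Big\}^2 .
\end{align*}
The right sides do not involve $F$. Their expectations are at most $N^{1/2}\eps_3$ and $N\eps_3^2$, respectively.

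On $\mathcal E$ we also have $1+r(X_j)\ge\phi(2L+m^{1/2})\ge N^{-5}$. Whenever $1+r\ge N^{-5}$, the inequality $\log(1+r)\ge r-20r^2\log N$ holds, as one sees by treating $r\ge-1/2$ and $r<-1/2$ separately. Since $\hat F_K$ has likelihood at least that of $F$,
\[
\sum_{j=1}^N\log\frac{\hat p_K(X_j)}{p_0(X_j)}\ge-O_P\big(N^{1/2}\eps_3+N\eps_3^2\log N\big).
\]
If $\alpha>1/2$, the right side is $-o_P(1)$, and we apply Lemma~\ref{l:lik} with $t=CN^{-1/2}\log N$. If $\alpha\le1/2$, it is $-O_P(N^{1-2\alpha+o(1)})$, and we apply Lemma~\ref{l:lik} with $t=N^{-\alpha+\eta}$. \hfill$\Box$

\medskip
\emph{Proof of part (b).} Apply the construction \eqref{e:QS} to the measure $F_N$ and the set $S=S_K$, and write $I=I_S$ and $Q=Q_S$. The maximizer $q$, its zeros $x_i$ and the weights $\pi_i$ are nonrandom. By \eqref{e:Rlow}, $\rho=4/R$ satisfies $\rho L\to0$. Lemma~\ref{l:offset} and Markov's inequality give
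\begin{equation}\label{e:prob}
P\{\pi(I)<1/2\}\le2\sum_i\pi_iP\{\dist(x_i,S_K)<4/R\}\le\frac{8K}{1.4LR}+o(1)\le\frac{6K}{K_N^*(\alpha)}+o(1).
\end{equation}
We work on the event $\mathcal E\cap\{\pi(I)\ge1/2\}$.

Since $\eps\|q\|_\Phi^2\le1$, relations \eqref{e:lag} and \eqref{e:gauss} imply $\eps\sum_i\|q_i\|_\Phi^2\le2m$. Moreover, $m/R^2\to0$ by \eqref{e:Rlow}. It follows that
\[
\int Q\,dF_0\le\frac13-\pi(I)+\frac{2m}{R^2}\le-\frac17,\qquad
\|Q\|_\Phi\le\frac{3^m}\eps\left(\frac13+\frac{2m}{R^2}\right)\le N^{\alpha+o(1)}.
\]
Define the real polynomial $U(x)=EQ(x+\mathrm{i}Z)$, the expectation being over $Z$ alone. Taylor's formula gives $U(\mu+z)=\sum_{k\le2m}Q^{(k)}(\mu)H_k(z)/k!$. By orthogonality and Lemma~\ref{l:poly}, for $|\mu|\le2L$,
\begin{align*}
\int U(x)\phi(x-\mu)\,dx&=Q(\mu),\\
\int U(x)^2\phi(x-\mu)\,dx&=\sum_{k\le2m}\frac{Q^{(k)}(\mu)^2}{k!}\le N^{2\alpha+o(1)}.
\end{align*}
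Let $F\in\hat\F_K$. Both $F$ and $F_0$ are supported in $[-2L,2L]$, and $\int Q\,dF\ge0$ by Lemma~\ref{l:witness}. Hence
\begin{align*}
\frac17\le\int U\,(p_F-p_0)&\le h(p_F,p_0)\left\{\Big(\int U^2p_F\Big)^{1/2}+\Big(\int U^2p_0\Big)^{1/2}\right\}\\
&\le N^{\alpha+o(1)}\,h(p_F,p_0).
\end{align*}
On our event, therefore, $\inf_{F\in\hat\F_K}h(p_F,p_0)\ge N^{-\alpha-o(1)}>N^{-\alpha-\eta}$. Together with \eqref{e:prob}, this proves part (b). \hfill$\Box$

\section{Proofs of Theorems~\ref{t:ex} and \ref{t:range}}

We keep the notation of Section~S2. Let $\|f\|_{C^2}$ be the maximum of $|f|$, $|f'|$ and $|f''|$ on $[-M,M]$, and let $q_{[k]}$ be the Taylor polynomial of $q$ at $0$ of degree $k$. If $\deg q\le m$ and $\int q^2\,dF_N=1$, then Lemma~\ref{l:poly} at $\mu=0$ gives
\begin{equation}\label{e:tail}
\|q-q_{[k]}\|_{C^2}\le N^{\alpha/2+o(1)}\sum_{k<j\le m}\frac{j^2M^j}{(j!)^{1/2}}\le\frac{N^{\alpha/2+o(1)}}{(k!)^{1/2}} .
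\end{equation}

\begin{lemma}\label{l:thick}
Suppose that $F_0$ dominates a positive multiple of Lebesgue measure on some interval. If $0<\alpha_-<\alpha<\alpha_+<1$, then
\[
\{1-o(1)\}R_{\lfloor\alpha_-m\rfloor}(F_0)\le R_m(F_N)\le\{1+o(1)\}R_{\lceil\alpha_+m\rceil}(F_0).
\]
\end{lemma}

\begin{proof}
Let $r$ have degree at most $k$, where $k\ge1$. Expanding $r$ in the Legendre polynomials of the interval shows that its monomial coefficients are at most $C^k(\int r^2\,dF_0)^{1/2}$ in absolute value. With a larger $C$, therefore,
\begin{equation}\label{e:coef}
\|r\|_\Phi^2\le(Ck)^k\int r^2\,dF_0,\qquad \|r\|_{C^2}^2\le C^k\int r^2\,dF_0 .
\end{equation}

For the lower bound, take $k=\lfloor\alpha_-m\rfloor$ and let $r$ attain $R_k(F_0)$. It is real-rooted, so $\int\LL r\,dF_N\ge\int\LL r\,dF_0$. Since $\eps(Ck)^k\to0$, \eqref{e:coef} gives $\int r^2\,dF_N=\{1+o(1)\}\int r^2\,dF_0$.

For the upper bound, take $k=\lceil\alpha_+m\rceil$ and let $q$ attain $R=R_m(F_N)$, with $\int q^2\,dF_N=1$. By \eqref{e:tail}, $\|q-q_{[k]}\|_{C^2}\le N^{-(\alpha_+-\alpha)/2+o(1)}$. Thus $\int q_{[k]}^2\,dF_0\le1+o(1)$, and \eqref{e:coef} gives $\|q_{[k]}\|_{C^2}\le N^{o(1)}$. It follows that $\LL q-\LL q_{[k]}\to0$ uniformly on $[-M,M]$. Using \eqref{e:gauss},
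\[
R^2\le\int\LL q\,dF_0+2m\le\{1+o(1)\}R_k(F_0)^2+o(1)+2m .
\]
The last two terms are $o(R^2)$ by \eqref{e:Rlow}.
\end{proof}

\emph{Proof of Theorem~\ref{t:ex}.} We will show that, as $k\to\infty$,
\begin{equation}\label{e:orders}
\begin{aligned}
R_k(F_0)&\asymp k^2&&\text{in cases (a) and (i)},\\
R_k(F_0)&\asymp k^3&&\text{in case (ii)},\\
\log R_k(F_0)&=\{g+o(1)\}k&&\text{in case (iii)}.
\end{aligned}
\end{equation}
Part (b) then follows from Lemma~\ref{l:thick} and Corollary~\ref{c:main}. A doubling density need not satisfy the hypothesis of Lemma~\ref{l:thick}, so part (a) requires a further remark, which we make at the end. An affine change of variable multiplies $R_k$ by a constant. In proving \eqref{e:orders} we may thus assume that $[a,b]=[-1,1]$, and that $x_0=1$ in case (ii).

\emph{Upper bounds.} Mastroianni and Totik \cite[Section~7]{MT} proved that a doubling weight $W$ on $[-1,1]$ satisfies
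\[
\int(q')^2W\le Ck^4\int q^2W\qquad(\deg q\le k).
\]
Applying this to $q$ and $q'$ gives $\int|\LL q|W\le Ck^4\int q^2W$. This is the upper bound in case (a), and it also controls the contribution of $G$ in part (b).

For the atom we use the classical polynomial inequalities on $[-1,1]$ \cite[Chapter~5]{BE}. They are $\|q\|_\infty\le(k+1)\|q\|_2$; Markov's inequality $\|q'\|_\infty\le k^2\|q\|_\infty$; Bernstein's inequality $|q^{(j)}(x_0)|\le Ck^j\|q\|_\infty$ for fixed $|x_0|<1$ and $j\le2$; and the growth bound $|q(x_0)|\le e^{gk}\|q\|_\infty$ for $|x_0|=\cosh g>1$. Together they bound $|\LL q(x_0)|/\int q^2\,dG$ by $Ck^4$, $Ck^6$ and $Ck^6e^{2gk}$ in cases (i), (ii) and (iii), respectively.

\emph{Lower bounds.} Consider the Fej\'er polynomial
\[
f_l(x)=\frac{1-T_l(x)}{l^2(1-x)},
\]
which is real-rooted and has degree $l-1$. On $[-1,1]$ it satisfies $0\le f_l(x)\le\min[1,2/\{l^2(1-x)\}]$. Since $T_l'(1)=l^2$ and $|T_l''|\le l^4/3$ there, we have $f_l(1)=1$ and $f_l\ge5/6$ on $J=[1-l^{-2},1]$. For a fixed integer $s$, put $l=\lfloor k/s\rfloor$ and
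\begin{equation}\label{e:test}
q(x)=(1-x)f_l(x)^s .
\end{equation}
Then $\deg q\le k$, and \eqref{e:lag} gives $\LL q\ge f_l^{2s}$. In particular, $\int\LL q\,dF_0\ge cF_0(J)$.

In case (a), doubling gives $F_0([1-2^jl^{-2},1])\le2^{Dj}F_0(J)$ for some $D$ and all $j\ge0$. Choose $2s>D+2$. Splitting $[-1,1]$ dyadically according to the size of $l^2(1-x)$,
\[
\int q^2\,dF_0\le Cl^{-4}F_0(J)\sum_{j\ge0}2^{(2+D-2s)j}\le Cl^{-4}F_0(J).
\]
Hence $R_k(F_0)^2\ge cl^4$.

In cases (i) and (ii), take $s=2$. Direct integration gives $\int q^2\,dG\le Cl^{-6}$, while $G(J)\ge cl^{-2}$. In case (i), $q(x_0)^2\le Cl^{-8}$, so $R_k(F_0)^2\ge cl^4$. In case (ii), $q(1)=0$ and $\LL q(1)=1$, so $R_k(F_0)^2\ge cl^6$.

In case (iii), use the real-rooted polynomial $q=(x-x_0)T_{k-1}$. Then $\int q^2\,dF_0\le C$, and $\LL q(x_0)=T_{k-1}(x_0)^2\ge e^{2g(k-1)}/4$. This completes the proof of \eqref{e:orders}.

\emph{Conclusion of part (a).} Both integrals in \eqref{e:R} are linear in the measure, so \eqref{e:gauss} gives
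\begin{equation}\label{e:max}
R_m(F_N)\le\max\{R_m(F_0),(2m)^{1/2}\}.
\end{equation}
Thus $R_m(F_N)\le Cm^2$. For the reverse inequality, use the polynomial \eqref{e:test}, mapped back to $[a,b]$, with $k=\lfloor\alpha m/2\rfloor$. It is bounded by $2$ on $[a,b]$, so the Legendre expansion used for \eqref{e:coef} gives $\eps\|q\|_\Phi^2\le\eps(Ck)^k=N^{-\alpha/2+o(1)}$. Doubling implies $F_0(J)\ge cl^{-2D}$, so this term is $o\{l^{-4}F_0(J)\}$. Hence $R_m(F_N)\asymp m^2$ for every $\alpha\in(0,1)$, and Corollary~\ref{c:main} applies. \hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{t:range}.} Part (a) follows from Theorem~\ref{t:main}(c) and Corollary~\ref{c:main}.

For part (b) we use the moment-reproducing property of sampled B-splines, which goes back to Schoenberg \cite{Sch}. Let $\Delta_j=2^{-j}j^{-2}$, and let $F_0$ be the law of
\[
\sum_{j\ge1}\ \sum_{i=1}^{2^{j+1}+1}\Delta_jV_{ji},
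\]
where the $V_{ji}$ are independent and uniform on $[-1/2,1/2]$. The sum is bounded, and $F_0$ has an infinitely differentiable density $f_0$. Its characteristic function vanishes to order at least $2^{j+1}+1$ at every nonzero multiple of $2\pi/\Delta_j$. By Poisson summation, for every $u$ and every $k\le2^{j+1}$,
\[
\Delta_j\sum_{x\in u+\Delta_j\Z}x^kf_0(x)=\int x^kf_0(x)\,dx .
\]
All translates of $\Delta_j\Z$ therefore carry $F_0$ to order $m$ when $m\le2^j$. Taking $j=\lceil\log_2m\rceil$ in Theorem~\ref{t:quad}(b) gives $R_m(F_0)\le12/\Delta_j\le Cm(\log m)^2$. By \eqref{e:max}, $K_N^*(3/4)\le C(\log N)^{3/2}\log\log N$, and Corollary~\ref{c:main} gives the claim.

For part (c), first suppose that $\gamma<1/4$, and choose $\beta>0$ with $\beta/(1+\beta)=4\gamma$. List the dyadic rationals of $[0,1]$ as $z_1,z_2,\ldots$, in order of increasing denominator. Let $F_0$ give $z_i$ a mass $w_i$ proportional to $(i!)^{-\beta}$. Put
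\[
k=\left\lceil\frac{\alpha m}{1+\beta}\right\rceil,\qquad\text{so that}\qquad k!=N^{\alpha-4\gamma\alpha+o(1)},\qquad w_{k+1}=N^{-4\gamma\alpha+o(1)}.
\]
The points $z_1,\ldots,z_{k+1}$ are at least $1/(2k)$ apart. For each $i\le k+1$, it follows that
\begin{equation}\label{e:vand}
\prod_{j\le k+1,\ j\ne i}|z_i-z_j|\ge(2k)^{-k}\min_{0\le l\le k}l!\,(k-l)!\ge(4e)^{-k}=N^{-o(1)}.
\end{equation}

The polynomial $q=\prod_{i\le k+1}(x-z_i)$ has degree at most $m$, and $\int\LL q\,dF_N\ge w_1q'(z_1)^2\ge N^{-o(1)}$. Also
\[
\int q^2\,dF_N\le\sum_{i>k+1}w_i+\eps E(1+|Z|)^{2k+2}\le N^{-4\gamma\alpha+o(1)} .
\]
Thus $R^2\ge N^{4\gamma\alpha-o(1)}$.

Conversely, let $\deg q\le m$ and $\int q^2\,dF_N=1$. By \eqref{e:tail}, $\|q-q_{[k]}\|_{C^2}\le N^{2\gamma\alpha+o(1)}$. For $i\le k+1$ we have $|q(z_i)|\le w_i^{-1/2}\le N^{2\gamma\alpha+o(1)}$, so the same bound holds for $|q_{[k]}(z_i)|$. Lagrange interpolation at these points, together with \eqref{e:vand}, gives $\|q_{[k]}\|_{C^2}\le N^{2\gamma\alpha+o(1)}$. Hence $R^2\le N^{4\gamma\alpha+o(1)}+2m$. We conclude that $K_N^*(\alpha)=N^{2\gamma\alpha+o(1)}$, and Corollary~\ref{c:main} gives the claim.

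For $\gamma=1/4$, take $F_0=\delta_0$. The polynomial $q(x)=x$ gives $R^2\ge N^\alpha$, and Theorem~\ref{t:main}(c) gives the matching upper bound. \hfill$\Box$

\end{document}
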